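\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tF}{\widetilde F}
\newcommand{\Cdet}{\mathcal{C}_{\rm det}}
\newcommand{\Cran}{\mathcal{C}_{\rm ran}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\gap}{gap}

\title{Level methods for monotone operators in an unknown metric:
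a nearly quadratic gap between deterministic and randomized complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniformly optimal level methods do not need to know the Lipschitz constant of a problem.
We ask whether a method can also do without the metric in which this constant is measured.
We consider variational inequalities on a Euclidean ball of radius $R$. The operator is
monotone, can be evaluated anywhere in $\R^n$, and is $1$-Lipschitz in the norm induced by
an unknown matrix $H\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For every
spectrum, we determine the randomized and the deterministic number of evaluations needed to
find a weak $\eps$-solution, up to factors polylogarithmic in $n$ and $\lambda_1R^2/\eps$.
Up to such factors, a parameter-free randomized level method is as fast as the best method
that knows $H$. Deterministic methods cannot match this in general. If $k$ eigenvalues are
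sufficiently (polynomially) large, the others equal $L\ge\eps/R^2$, and $n\ge kLR^2/\eps$,
then about $k+LR^2/\eps$ evaluations suffice with randomization, whereas about
$k\cdot LR^2/\eps$ are necessary and sufficient without it. The gap can thus be quadratic,
and no spectrum gives a larger one, again up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
Let $X$ be a nonempty compact convex subset of the Euclidean ball $B(0,R)\subset\R^n$, and
let $F:\R^n\to\R^n$ be a Borel measurable monotone operator, i.e.,
$\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y$. We study the problem of finding a (weak)
\emph{$\eps$-solution} of the associated variational inequality (VI), which is a point
$x\in X$ with
\begin{equation}\label{prob}
\gap(x):=\sup_{u\in X}\ip{F(u)}{x-u}\le\eps .
\end{equation}
For a matrix $H\succ0$, write $\|x\|_H:=\ip{Hx}{x}^{1/2}$ and $\|g\|_H^*:=\|g\|_{H^{-1}}$.
We denote by $\cM(H)$ the class of monotone operators such that
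\begin{equation}\label{lip}
\|F(x)-F(y)\|_H^*\le\|x-y\|_H,\qquad\forall x,y\in\R^n .
\end{equation}
The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_n$, and we put $\lambda_i:=0$ for
$i>n$. A method may call the oracle for $F$ at any point of $\R^n$. Its complexity is the
number of these calls, and other computations are not counted. Unless stated otherwise,
$\cO(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

Condition \eqref{lip} gives the Euclidean Lipschitz constant $\lambda_1$, but it also
records how many directions are responsible for this constant. Our goal is to find out how
much of this information can be exploited by a method that does not know $H$. We first
recall where the question comes from.

\subsection{Uniformly optimal level methods}
The level method of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN} applies to convex
minimization, saddle point problems and monotone VIs. Lan \cite{Lan} accelerated it so that
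it is optimal for smooth, weakly smooth and nonsmooth minimization without any smoothness
input. Chen, Lan, Ouyang and Zhang \cite{CLOZ} simplified these methods on Euclidean balls,
both for black-box objectives (FAPL) and for objectives with a saddle point structure
(FUSL). More recent methods also adapt to unknown growth \cite{JTZ}. In these results the
norm is fixed, and the unknown quantities are scalars.

The experiments in \cite{CLOZ} suggest that more is possible, since the methods are
observed there to be rather insensitive to the Lipschitz constant itself. On two least
squares instances with Lipschitz constants $2.0\cdot10^6$ and $2.32\cdot10^4$, FAPL reaches
a similar accuracy in $103$ and $105$ iterations. The large constants in these tests, and
in the corresponding test of FUSL, come from matrices with independent entries uniform on
$[0,1]$, and such a matrix has a single outlying singular value. This leads one to ask for
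uniform optimality with respect to the whole matrix $H$. We study this question for
monotone operators, a setting that contains both minimization and saddle point problems.

\subsection{Complexity bounds that depend on the geometry}
For $H=LI$, the extragradient method solves \eqref{prob} with $\cO(1+LR^2/\eps)$ calls
\cite{Nem04}. This is optimal for deterministic methods in high dimension \cite{Nem92,OX}.
Level and bundle methods that exploit a mismatch between the feasible set and the norm
were recently obtained in \cite{BGMM,Log}, and \cite{Log} covers monotone operators. There
the geometry is known to the method.

Adaptation to an unknown spectrum is classical for linear problems, where it is a property
of conjugate gradients \cite{AL}. Liu et al.\ \cite{Liu} give spectrum-adaptive methods for
quadratics and extend them to functions with Lipschitz Hessians, and Doikov and Rodomanov
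\cite{DR} use polynomial preconditioners. For operators, Karmarkar, O'Carroll and Sidford
\cite{KOS} learn low-rank models of bilinear games, and Jiang and Mokhtari \cite{JM} learn
the Jacobian when it is Lipschitz continuous. We are not aware of an earlier
characterization of the complexity under \eqref{lip} alone.

The difficulty is as follows. If $F\in\cM(H)$ is a gradient, then $v=F(x)-F(y)$ satisfies
\begin{equation}\label{coco}
(\|v\|_H^*)^2\le\ip{v}{x-y},
\end{equation}
so an unexpectedly large $v$ exhibits a direction in which $H$ is large. For a general
monotone operator \eqref{coco} fails, and a large $v$ may point in a direction in which $H$
is small.

\subsection{Contribution of this paper}
Our bounds are expressed through the quantities
\begin{align}
N&:=\min\{T\ge1:\ \lambda_TR^2\le T\eps\},\label{defN}\\
D&:=\min\{T\ge1:\ \mu_TR^2\le T\eps\},\qquad
\mu_T:=\min_{1\le K\le T}\Big\{K\lambda_T+\frac1{KT}\sum_{i=K}^T\lambda_i\Big\},\label{defD}\\
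\ell_*&:=\lceil\log_2(16nb)\rceil,\qquad b:=1+2R\sqrt{\lambda_1/\eps},\label{defl}
\end{align}
where $T$ and $K$ range over integers. Fix the spectrum, let $X=B(0,R)$, and consider the
union of the classes $\cM(H)$ over all $H$ with this spectrum. Let $\Cdet$ be the least
number of calls with which a deterministic method finds an $\eps$-solution for every
operator in this union. Define $\Cran$ in the same way for randomized methods that succeed
on each operator with probability at least $1/2$. Our main result, Theorem~\ref{thmMain},
states that for an absolute constant $c>0$,
\begin{equation}\label{main}
\frac{cN}{\ln(2N)}-1\le\Cran\le\cO(\ell_*^2N),\qquad
\frac{cD}{\ln^2(2D)}-1\le\Cdet\le\cO(\ell_*^3D).
\end{equation}
We highlight three aspects of this result.

Firstly, with randomization an unknown metric costs only polylogarithmic factors. The lower
bound on $\Cran$ holds even when $H$ is known. On the other hand, we give a randomized level
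method whose only inputs are $X$, $R$ and $\eps$, which always returns an $\eps$-solution,
and which makes $\cO(\ell_*^3N)$ calls on average.

Secondly, without randomization an unknown metric can cost a polynomial factor. A
deterministic method that knows $H$ needs only $\cO(\ell_*N)$ calls, whereas $D$ can be of
order $N^2$. Thus no deterministic method is uniformly optimal with respect to $H$, even up
to polylogarithmic factors, and even if it is given the eigenvalues.

Thirdly, \eqref{main} identifies the spectra for which randomization helps. For
$\lambda_i=Li^{-a}$ in high dimension, the two complexities have the same exponent in
$1/\eps$ when $0\le a<1$, and different exponents when $a>1$.

The upper bounds hold for every $X$ as above, and they extend to H\"older continuous and
discontinuous operators. They use calls outside $X$, so it matters that \eqref{lip} holds
globally. The lower bounds concern the class of all monotone operators satisfying
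\eqref{lip}. We do not claim them for minimization, where acceleration is possible, or for
the subclass of saddle point problems.

\subsection{Organization of the paper}
Section~\ref{secLevel} reduces problem \eqref{prob} to the task of updating a metric a
small number of times. Section~\ref{secUpper} gives the update rule and analyzes its
randomized and deterministic versions. Section~\ref{secLower} proves the lower bounds and
then \eqref{main}. Section~\ref{secEnd} lists some remaining questions.

\section{Solving monotone VIs through metric updates}\label{secLevel}
In this section and the next one, we replace \eqref{lip} by the weaker assumption
\begin{equation}\label{ass}
\|F(x)-F(y)\|_H^*\le\|x-y\|_H+\sqrt\eps,\qquad\forall x,y\in\R^n .
\end{equation}
If $\|F(x)-F(y)\|_{G}^*\le\|x-y\|_{G}^\rho$ for some $G\succ0$ and $\rho\in[0,1]$, then
\eqref{ass} holds with $H=\eps^{-(1-\rho)/(1+\rho)}G$, because
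$\eps^{(1-\rho)/2}t^\rho\le t+\sqrt\eps$ for $t\ge0$.

The following procedure maintains a metric $C$, a localizer $Q$ and a log-concave weight
function $\varphi$. The rule for updating $C$ is left open for now.

\begin{procedure}[The level procedure with inputs $\Lambda>0$, $\kappa>0$ and
$C\succeq\Lambda I$]\label{procLevel}\leavevmode
\begin{enumerate}[start=0]
\item Set $Q=X$ and $\varrho=\frac13\sqrt{\eps/\kappa}$. Let $\varphi$ be the density of
$\mathcal N(0,\frac{\varrho^2}{16\Lambda}I)$.
\item Compute the center $z=\int u\varphi(u)\,du/\int\varphi(u)\,du$ and the points
\[
y=\argmin_{u\in X}\|u-z\|_C,\qquad
x=\argmin_{u\in X}\Big\{\ip{F(y)}u+\frac\kappa2\|u-z\|_C^2\Big\}.
\]
\item (\emph{Update.}) If
\begin{equation}\label{fail}
2\|F(x)-F(y)\|_C^*>\kappa\|x-y\|_C+\sqrt{\kappa\eps},
\end{equation}
replace $C$ by some $C^+\succeq C$ and go to step 1.
\item (\emph{Cut.}) Replace $Q$ by $\{u\in Q:\ip{F(x)}{x-u}\ge\eps\}$. If $Q=\emptyset$,
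let $x_1,\dots,x_t$ be the points $x$ of all cuts, find convex weights $\theta_i$ with
\begin{equation}\label{cert}
\max_{u\in X}\sum_i\theta_i\ip{F(x_i)}{x_i-u}\le\eps,
\end{equation}
and \textbf{terminate} with output $\sum_i\theta_ix_i$.
\item Set $g=F(x)-F(y)+\kappa C(z-x)$ and
$h(u)=\max\{0,\,1+\ip g{u-z}/(\varrho\|g\|_C^*)\}$.
Replace $\varphi$ by $\varphi e^{-h}$ and go to step 1.
\end{enumerate}
\end{procedure}

The ingredients of Procedure~\ref{procLevel} are known. The vector $g$ and the test
\eqref{fail} follow the hybrid extragradient scheme \cite{SS}, the stopping rule is of level
type \cite{LNN}, and the choice of $z$ is a Gaussian version of the center of gravity method
\cite{Lev}. The comparison of two Gaussians in the next proof is borrowed from PAC-Bayesian
margin bounds \cite{LS}. We also use Gr\"unbaum's inequality in the form given in
\cite{LV}: under a log-concave probability density, every closed half-space containing the
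mean has probability at least $1/e$.

\begin{proposition}\label{propLevel}
For every monotone $F$, Procedure~\ref{procLevel} is well defined, and its output is an
$\eps$-solution. At any time, the number of cuts performed so far is at most
\begin{equation}\label{cuts}
1+480\,\kappa\Lambda R^2/\eps+4\ln\det(C/\Lambda),
\end{equation}
where $C$ is the current metric.
\end{proposition}

\begin{proof}
If $Q=\emptyset$, then $\max_{u\in X}\min_i\ip{F(x_i)}{x_i-u}<\eps$, and the minimax theorem
provides weights satisfying \eqref{cert}. Since $\ip{F(u)}{x_i-u}\le\ip{F(x_i)}{x_i-u}$, the
output satisfies \eqref{prob}.

Consider a cut after which $Q$ contains a point $u^\circ$, and let
$r:=\sqrt\kappa\|x-z\|_C$. As $y$ is the projection of $z$ onto $X$, we have
$\|x-y\|_C\le\|x-z\|_C$. Since \eqref{fail} does not hold, it follows that
$\|F(x)-F(y)\|_C^*\le\sqrt\kappa(r+\sqrt\eps)/2$. Hence
\[
\ip g{z-x}\ge r(r-\sqrt\eps)/2\quad\text{and}\quad\|g\|_C^*\le\sqrt\kappa(3r+\sqrt\eps)/2 .
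\]
The optimality condition for $x$ gives $\ip g{x-u^\circ}\ge\ip{F(x)}{x-u^\circ}\ge\eps$.
Therefore
\begin{equation}\label{margin}
\ip g{z-u^\circ}\ge\eps+r(r-\sqrt\eps)/2>\sqrt\eps(3r+\sqrt\eps)/6\ge\varrho\|g\|_C^* .
\end{equation}
In particular $g\ne0$, so step 4 is well defined.

Now suppose that $u^\circ\in Q$ after $t$ cuts. Each function $h$ is convex, nonnegative,
and at least $1$ on a half-space containing $z$. By Gr\"unbaum's inequality, each cut
multiplies $\int\varphi$ by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$.

Let $\nu:=\mathcal N(u^\circ,\frac{\varrho^2}{16}C^{-1})$. The current metric dominates all
earlier ones. By \eqref{margin}, under $\nu$ each $h$ is therefore bounded by the positive
part of a centered Gaussian variable with standard deviation at most $1/4$, and so
$\E_\nu h\le1/10$. Since $C\succeq\Lambda I$, the Kullback--Leibler divergence of $\nu$ from
the initial Gaussian is at most $8\Lambda R^2/\varrho^2+\frac12\ln\det(C/\Lambda)$. Jensen's
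inequality now yields
\[
-\frac t4\ge\ln\int\varphi\ge-\frac t{10}-\frac{72\kappa\Lambda R^2}\eps
-\frac12\ln\det(C/\Lambda).
\]
Solving for $t$ and adding the final cut gives \eqref{cuts}.
\end{proof}

\begin{corollary}\label{corKnown}
If \eqref{ass} holds and $H$ is known, then an $\eps$-solution can be found
deterministically with $\cO(\ell_*N)$ calls.
\end{corollary}

\begin{proof}
Take $\Lambda=N\eps/R^2\ge\lambda_N$ and $\kappa=4$, and obtain $C$ from $H$ by replacing
each $\lambda_i$ with $\max\{\lambda_i,\Lambda\}$. Then \eqref{fail} never holds, and
$\ln\det(C/\Lambda)\le2N\ln b$.
\end{proof}

\section{Spectral level methods for an unknown metric}\label{secUpper}
We first describe the metric update and its basic properties. We then analyze the
randomized spectral level (RSL) method in Subsection~\ref{secRSL} and the deterministic
spectral level (DSL) method in Subsection~\ref{secDSL}.

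\subsection{The metric update procedure}
Given integers $1\le K\le T$ and $\ell\ge1$, we run Procedure~\ref{procLevel} with
\begin{equation}\label{param}
\Lambda=\frac{T\eps}{KR^2},\qquad\kappa=10^8K\ell^2,\qquad C=\Lambda I,
\end{equation}
and we write $\eta:=\ell/\sqrt\kappa\le10^{-4}$. The constants have not been optimized. Once
a direction $d$ is fixed, we say that the segment $[p,p+td]$, $t>0$, has \emph{length} $t$
and \emph{slope} $(F(p+td)-F(p))/t$.

\begin{procedure}[The metric update for a pair $x,y$ satisfying \eqref{fail}]
\label{procUpdate}\leavevmode
\begin{enumerate}
\item Set $d=x-y$. In the \emph{randomized} version, draw $\xi$ uniformly from the cube
$\{\xi:\|\xi\|_\infty\le4^\ell R/\sqrt n\}$. In the \emph{deterministic} version, set
$\xi=0$.
\item For $p\in\{(x+y)/2,\ \xi\}$ and $j=0,\dots,3\ell$, compute the slopes
\[
s_j(p)=2^{-j}\big[F(p+2^{j-1}d)-F(p-2^{j-1}d)\big].
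\]
\item Let $w$ be one of these slopes with the largest norm $\omega:=\|w\|_C^*$, and return
\[
C^+=C+\frac{ww^\top}{\omega^2}+\frac{Cdd^\top C}{\|d\|_C^2}.
\]
\end{enumerate}
\end{procedure}

Step 3 is a space dilation in the sense of Shor \cite{Shor}. Step 2 repeats the observed
difference at a second base point, and it joins the two base points through a sequence of
scales. The use of a random base point resembles the self-correction of linear maps
\cite{BLR}.

An update costs $\cO(\ell)$ calls and multiplies $\det C$ by at most $4$. By
Proposition~\ref{propLevel}, a run with at most $m$ updates therefore makes at most
\begin{equation}\label{cost}
\cO(\ell^2T+\ell m)
\end{equation}
calls, whether or not the parameters suit $F$. It remains to bound $m$.

In the lemmas and propositions of this section, we assume that \eqref{ass} holds and that
$\ell\ge\ell_*$. Note that $v:=F(x)-F(y)$ is one of the slopes in step 2. Hence \eqref{fail}
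and $\|d\|\le2R$ imply that, for every slope $s$ in step 2,
\begin{equation}\label{basic}
\|d\|_C\le\frac{2\omega}\kappa,\qquad\sqrt\eps\le\frac{2\omega}{\sqrt\kappa},\qquad
0\le\ip sd\le\frac{2\omega^2}\kappa,\qquad\|d\|_H+\sqrt\eps\le b\sqrt\eps .
\end{equation}

Our substitute for \eqref{coco} is the following lemma, which bounds the deviation of $F$
from an affine map. The averaging step in its proof is the transportation formula for
enlargements of monotone operators \cite{BSS}.

\begin{lemma}\label{lemJensen}
The following statements hold.
\begin{enumerate}[a)]
\item Let $\bar x=\sum_i\theta_ix_i$ be a convex combination, and let
$V:=\sum_i\theta_i\ip{F(x_i)}{x_i-\bar x}$. Then $V\ge0$ and
$\|\sum_i\theta_iF(x_i)-F(\bar x)\|_H^*\le2\sqrt V+\sqrt\eps$.
\item Suppose that a segment in direction $d$ has length $t$ and slope $s$, and that a
subsegment of length $t/2$ has slope $s'$. Then
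$\|s'-s\|_H^*\le4\sqrt{\ip sd}+4\sqrt\eps/t$.
\end{enumerate}
Under \eqref{lip}, the terms containing $\eps$ can be omitted.
\end{lemma}

\begin{proof}
Let $\bar F:=\sum_i\theta_iF(x_i)$. Averaging the inequalities
$\ip{F(\bar x+e)-F(x_i)}{\bar x+e-x_i}\ge0$ gives $\ip{F(\bar x+e)-\bar F}e+V\ge0$ for all
$e$. Thus $V\ge0$, and by \eqref{ass},
\[
\ip{\bar F-F(\bar x)}e\le V+\|e\|_H^2+\sqrt\eps\|e\|_H .
\]
Maximizing over $\|e\|_H=r$, dividing by $r$ and minimizing over $r>0$ proves a).

For b), every point of the segment is a convex combination of its endpoints with
$V\le t^2\ip sd/4$. By a), the value of $F$ at that point is within
$t\sqrt{\ip sd}+\sqrt\eps$ of the affine interpolant. Apply this to the two endpoints of the
subsegment and divide by $t/2$.
\end{proof}

\begin{lemma}\label{lemChain}
For every $\xi$ in the cube, any two slopes $s,s'$ in step 2 of
Procedure~\ref{procUpdate} satisfy $\|s-s'\|_H^*\le60\eta\omega$.
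\end{lemma}

\begin{proof}
Lemma~\ref{lemJensen}.b) and \eqref{basic} give
$\|s_j(p)-s_{j-1}(p)\|_H^*\le4\sqrt2\,\omega/\sqrt\kappa+2^{2-j}\sqrt\eps$ for
$1\le j\le3\ell$. The two base points are at Euclidean distance at most $2\cdot4^\ell R$. By
\eqref{ass}, their slopes $s_{3\ell}$ thus differ by at most
$2\cdot8^{-\ell}4^\ell b\sqrt\eps\le\sqrt\eps$. All these bounds add up to at most
$34\eta\omega+9\sqrt\eps\le60\eta\omega$.
\end{proof}

The analysis, but not the method, also uses the smoothed operator
$\tF(x):=\E F(x+\sqrt\eps H^{-1/2}\zeta)$, where $\zeta\sim\mathcal N(0,I)$.

\begin{lemma}\label{lemSmooth}
The operator $\tF$ is smooth and monotone, and for all $x,h\in\R^n$,
\[
\|\tF(x)-F(x)\|_H^*\le2\sqrt{n\eps},\quad\|\tF'(x)h\|_H^*\le3\|h\|_H,\quad
\|\tF''(x)[h,h]\|_H^*\le4\|h\|_H^2/\sqrt\eps .
\]
In particular, $\tF\in\cM(3H)$.
\end{lemma}

\begin{proof}
After a linear change of variables we may assume that $H=I$ and $\eps=1$. Since $F$ grows at
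most linearly, its convolution with the Gaussian density is smooth, and averaging preserves
monotonicity. The first bound follows from $\E\|\zeta\|+1\le2\sqrt n$.

Let $\|h\|=1$ and $t:=\ip\zeta h$. Obtain $\zeta'$ from $\zeta$ by resampling its component
along $h$, and let $Z:=F(x+\zeta)-F(x+\zeta')$. Differentiating the density and using the
independence of $t$ and $\zeta'$, we get $\tF'(x)h=\E[tZ]$ and
$\tF''(x)[h,h]=\E[(t^2-1)Z]$. By \eqref{ass}, $(\E\|Z\|^2)^{1/2}\le\sqrt2+1$. The remaining
bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

The next lemma shows that a single linear map can account for only a few updates. Let $P_j$
be the orthogonal projector onto the span of the first $\min\{j-1,n\}$ eigenvectors of $H$.

\begin{lemma}\label{lemCount}
Suppose that $\lambda_T\le\Lambda$. Let $J$ be any matrix with $\|Jh\|_H^*\le3\|h\|_H$ for
all $h$, and set $M_j:=JP_jJ^\top/\Lambda$. The following statements hold for every run,
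where $C$ denotes the metric just before the update in question.
\begin{enumerate}[a)]
\item $\|Jd\|_{H+M_j}^*\le\|d\|_C+3\|(I-P_j)d\|_H$ for every $j$.
\item At most $18T\ell$ updates satisfy $\|w\|_{C+H+M_T}^*\le\omega/4$.
\item At most $144K\ell$ updates satisfy both $\|w\|_{C+H}^*\ge\omega/4$ and
$\|w\|_{C+H+M_K}^*\le\omega/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $e$ we have
$\ip{JP_jd}e\le\|d\|\,\|P_jJ^\top e\|\le\sqrt\Lambda\|d\|\,\|e\|_{H+M_j}$. Together with
$C\succeq\Lambda I$ and the assumed bound on $J(I-P_j)d$, this proves a).

For $M\succeq0$, the function
\[
\Phi(B):=\ln\det(B+M)-\ln\det B=\ln\det(I+M^{1/2}B^{-1}M^{1/2})
\]
is nonnegative and nonincreasing in $B\succ0$. If $\|a\|_B^*\ge\alpha$ and
$\|a\|_{B+M}^*\le\alpha/2$ for some $\alpha\in(0,1]$, then
\begin{equation}\label{drop}
\Phi(B)-\Phi(B+aa^\top)\ge\ln\frac{1+\alpha^2}{1+\alpha^2/4}\ge\frac{\alpha^2}3 .
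\end{equation}
We use $M=HP_T+M_T$ for b) and $M=M_K$ for c). Since $\|J\|\le3\lambda_1$ and
$\lambda_1/\Lambda\le b^2/4$, in both cases $1+\|M\|/\Lambda\le1+b^4\le e^{3\ell}$. Hence
$\Phi(B)\le3\ell\operatorname{rank}M$ whenever $B\succeq\Lambda I$.

In b) we have $\operatorname{rank}M\le2T$. Also $C+H+M_T\preceq2(C+M)$, because
$\lambda_T\le\Lambda$. Thus \eqref{drop} applies with $B=C$, $a=w/\omega$ and $\alpha=1$.
In c) we have $\operatorname{rank}M\le K$, and \eqref{drop} applies with $B=C+H$,
$a=w/\omega$ and $\alpha=1/4$. As no update increases $\Phi$, both bounds follow.
\end{proof}

\subsection{RSL: randomized updates}\label{secRSL}
We first show that the observed difference $v$ is close to the directional derivative of
$\tF$ at a typical point near $\xi$. Here $\omega=\omega(\xi)$ depends on the base point.

\begin{lemma}\label{lemTypical}
Fix $\xi$ in the cube, and let $\tau$ be uniform on $[-2^{\ell-1},2^{\ell-1}]$. Then
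\[
\E_\tau\|\tF'(\xi+\tau d)d-v\|_H^*\le100\,\eta\,\omega(\xi).
\]
\end{lemma}

\begin{proof}
Divide the segment of length $2^\ell$ centered at $\xi$ into $2^i$ equal parts, and let
$\sigma_i$ be the slope of $\tF$ on the part containing $\xi+\tau d$. By
Lemma~\ref{lemSmooth} and \eqref{defl},
\[
\|\sigma_0-s_\ell(\xi)\|_H^*\le2^{2-\ell}\sqrt{n\eps}\le\sqrt\eps/(4b).
\]
In view of \eqref{basic}, this gives
$\ip{\sigma_0}d\le2\omega^2/\kappa+\eps/4\le3\omega^2/\kappa$. Moreover,
$\E_\tau\sigma_i=\sigma_0$. Applying Lemma~\ref{lemJensen}.b) to $\tF\in\cM(3H)$, and then
Jensen's inequality, we obtain
\[
\E_\tau\|\sigma_{i+1}-\sigma_i\|_H^*\le4\,\E_\tau\sqrt{3\ip{\sigma_i}d}\le12\omega/\sqrt\kappa .
\]
For $i=3\ell$ the parts have length $4^{-\ell}$, so the bound on $\tF''$ gives
$\|\tF'(\xi+\tau d)d-\sigma_{3\ell}\|_H^*\le4^{1-\ell}b^2\sqrt\eps\le\sqrt\eps/64$. Summing
these estimates and applying Lemma~\ref{lemChain} to $s_\ell(\xi)$ and $v$, we get the bound
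$36\eta\omega+\sqrt\eps+60\eta\omega\le100\eta\omega$.
\end{proof}

\begin{proposition}\label{propRSL}
Let $K=1$ and $T\ge N$. With randomized updates, the expected number of updates in
Procedure~\ref{procLevel} is at most $90T\ell$, and the expected number of calls is
$\cO(\ell^2T)$.
\end{proposition}

\begin{proof}
We have $\lambda_T\le\Lambda$ by \eqref{defN}. Let $\xi^\circ$ be uniform on the cube and
independent of the whole run, and let $J:=\tF'(\xi^\circ)$. Call an update \emph{useful} if
it satisfies the inequality in Lemma~\ref{lemCount}.b) for this $J$. We claim that each
update is useful with probability at least $1/5$, conditionally on the history of the run
before its $\xi$ is drawn. This history determines $C$, $d$, $v$ and $\omega_0:=\|v\|_C^*$,
and it is independent of $\xi^\circ$.

Suppose first that $\omega(\xi)>8\omega_0$ with probability at least $1/2$. In this event,
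Lemma~\ref{lemChain} gives
\[
\|w\|_{C+H}^*\le\|v\|_C^*+\|w-v\|_H^*\le\omega/8+60\eta\omega\le\omega/4,
\]
so the update is useful for every $\xi^\circ$.

Otherwise $\omega(\xi)\le8\omega_0$ with probability at least $1/2$. By
Lemma~\ref{lemTypical} and Markov's inequality, the point $\xi+\tau d$ then lies in the set
\[
\mathcal G:=\{p:\|\tF'(p)d-v\|_H^*\le1600\,\eta\,\omega_0\}
\]
with probability at least $1/4$. We have $\|\tau d\|_1\le2^\ell R\sqrt n$, and the cube has
side $2\cdot4^\ell R/\sqrt n$. The total variation distance between the laws of $\xi+\tau d$
and $\xi^\circ$ is therefore at most $n2^{-\ell-1}\le1/32$. Hence $\xi^\circ\in\mathcal G$
with probability at least $1/5$. In this event, for every $\xi$,
Lemmas~\ref{lemChain} and \ref{lemCount}.a) and \eqref{basic} give
\[
\|w\|_{H+M_T}^*\le\|w-v\|_H^*+\|v-Jd\|_H^*+4\|d\|_C
\le(1660\eta+8/\kappa)\,\omega\le\omega/4 .
\]
This proves the claim.

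Let $m$ be the number of updates. The event $\{m\ge t\}$ is determined by the history before
the $t$-th draw. Summing the claim over $t$ shows that the expected number of useful updates
is at least $\E m/5$. By Lemma~\ref{lemCount}.b), this number never exceeds $18T\ell$. The
bound on the calls follows from \eqref{cost}.
\end{proof}

Since Procedure~\ref{procLevel} certifies its output, we can search for $T$ and $\ell$.

\begin{algorithm}[The RSL method with inputs $X$, $R$ and $\eps$]\label{algRSL}
For $j=0,1,2,\dots$ and $i=0,\dots,j$:
\begin{enumerate}
\item Run Procedure~\ref{procLevel} with randomized updates and the parameters
\eqref{param} for $K=1$, $\ell=2^i$ and $T=8^{j-i}$. Abandon the run if it requires more
than $1500T\ell$ updates.
\item If the run terminates, \textbf{terminate} with its output.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thmRSL}
Let $F$ be monotone, and let $H\succ0$ be any matrix for which \eqref{ass} holds. Then the
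RSL method terminates almost surely, its output is an $\eps$-solution, and its expected
number of calls is $\cO(\ell_*^3N)$.
\end{theorem}

\begin{proof}
By \eqref{cost}, run $(j,i)$ makes $\cO(8^j2^{-i})$ calls, so stage $j$ makes $\cO(8^j)$
calls. If $8^j\ge8\ell_*^3N$, then stage $j$ includes a run with $\ell_*\le\ell<2\ell_*$ and
$T\ge N$. By Proposition~\ref{propRSL} and Markov's inequality, this run is abandoned with
probability less than $1/16$, independently of the other runs. The expected costs of these
stages are thus dominated by a geometric series with ratio $1/2$.
\end{proof}

\subsection{DSL: deterministic updates}\label{secDSL}
Without randomization, the base point need not be typical for $F$. We compensate for this
by a larger $K$, which makes the test \eqref{fail} harder to trigger.

\begin{algorithm}[The DSL method]
Choose integers $1\le K\le T$ and $\ell\ge\ell_*$ such that
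\begin{equation}\label{condD}
K\lambda_T+\frac1{KT}\sum_{i=K}^T\lambda_i\le\frac{T\eps}{R^2}.
\end{equation}
Run Procedure~\ref{procLevel} with deterministic updates and the parameters \eqref{param}.
\end{algorithm}

\begin{theorem}\label{thmDSL}
Let $F$ be monotone and satisfy \eqref{ass}. Then the DSL method finds an $\eps$-solution
with $\cO(\ell^3T)$ calls. In particular, $\cO(\ell_*^3D)$ calls suffice when the
eigenvalues of $H$ are known.
\end{theorem}

\begin{proof}
Condition \eqref{condD} implies that $\lambda_T\le\Lambda$ and
$\sum_{i=K}^T\lambda_i\le K^2T\Lambda$. We index the data of the $t$-th update by $t$, and
first set aside two kinds of updates.

By Lemma~\ref{lemCount}.b) with $J=0$, at most $18T\ell$ updates have
$\|w_t\|_{C_t+H}^*\le\omega_t/4$. Next, let $\hat d_t:=d_t/\|d_t\|_{C_t}$. The
Sherman--Morrison formula gives $C_{t+1}^{-1}\preceq C_t^{-1}-\hat d_t\hat d_t^\top/2$, so
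$\sum_t\hat d_t\hat d_t^\top\preceq2I/\Lambda$. Consequently
$\sum_t\|(P_T-P_K)\hat d_t\|_H^2\le2K^2T$, and at most $2T$ terms of this sum exceed $K^2$.
Also $\|(I-P_T)\hat d_t\|_H^2\le\lambda_T/\Lambda\le1$. Thus all but $18T\ell+2T$ updates
satisfy
\begin{equation}\label{rest}
\|w_t\|_{C_t+H}^*\ge\omega_t/4\quad\text{and}\quad
\|(I-P_K)d_t\|_H\le\sqrt2K\|d_t\|_{C_t}.
\end{equation}

By \eqref{ass} and \eqref{basic}, we have
$\sqrt\eps\le\omega_t\le\sqrt{\lambda_1/\Lambda}\,b\sqrt\eps<4^\ell\sqrt\eps$. We can
therefore divide the updates satisfying \eqref{rest} into $2\ell$ groups, in each of which
$\bar\omega\le\omega_t<2\bar\omega$ for some $\bar\omega$. We claim that each group has fewer
than $r:=300K\ell$ members. Then there are $\cO(\ell^2T)$ updates in total, and the theorem
follows from \eqref{cost}.

Suppose to the contrary that $\mathcal I$ is a set of $r$ members of one group. We construct
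one linear map that accounts for half of them. Let $a:=2^{3\ell-1}$ and
$s_t:=[F(ad_t)-F(-ad_t)]/(2a)$, which is the slope $s_{3\ell}(0)$ of update $t$. Let
$\tau_t$, $t\in\mathcal I$, be independent with density $\cos^2(\pi\tau/2)$ on $[-1,1]$.
Give the points $\pm ad_t$ the weights $(1\pm\tau_t)/(2r)$. The weighted averages of these
points and of their images under $F$ are
\[
\bar x(\tau)=\frac ar\sum_{t\in\mathcal I}\tau_td_t\quad\text{and}\quad
\bar F(\tau)=\bar F(0)+\frac ar\sum_{t\in\mathcal I}\tau_ts_t .
\]
The $\tau_t$ are independent and centered. Hence, by \eqref{basic}, the quantity $V$ in
Lemma~\ref{lemJensen}.a) satisfies
\[
\E V=\sum_{t\in\mathcal I}\Big(\frac{a^2}r-\frac{a^2}{r^2}\E\tau_t^2\Big)\ip{s_t}{d_t}
\le\frac{8a^2\bar\omega^2}\kappa .
\]
Let $e(\tau):=\tF(\bar x(\tau))-\bar F(\tau)$. Lemmas~\ref{lemJensen}.a) and \ref{lemSmooth}
give $\|e\|_H^*\le2\sqrt V+3\sqrt{n\eps}$. Since $18n\le a^2$ and
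$\eps\le16\bar\omega^2/\kappa$, we obtain $\E(\|e\|_H^*)^2\le80a^2\bar\omega^2/\kappa$.

Now define $J:=\E\tF'(\bar x(\tau))$, which satisfies the hypothesis of
Lemma~\ref{lemCount}. Integration by parts in $\tau_t$ gives
\[
\frac ar(Jd_t-s_t)=\E\,\frac{\partial e}{\partial\tau_t}
=\pi\,\E\big[\tan(\pi\tau_t/2)\,e(\tau)\big].
\]
The random variables $\tan(\pi\tau_t/2)$ are orthonormal. By Bessel's inequality,
\[
\sum_{t\in\mathcal I}(\|Jd_t-s_t\|_H^*)^2\le\frac{\pi^2r^2}{a^2}\E(\|e\|_H^*)^2
\le\frac{800r^2\bar\omega^2}\kappa .
\]
Thus $\|Jd_t-s_t\|_H^*\le40\sqrt{r/\kappa}\,\bar\omega\le0.07\omega_t$ for at least $r/2$
indices $t\in\mathcal I$. For these indices, Lemmas~\ref{lemChain} and \ref{lemCount}.a),
together with \eqref{rest} and \eqref{basic}, give
\[
\|w_t\|_{H+M_K}^*\le\|w_t-s_t\|_H^*+\|s_t-Jd_t\|_H^*+6K\|d_t\|_{C_t}
\le(60\eta+0.07+12K/\kappa)\,\omega_t\le\omega_t/8 .
\]
So at least $150K\ell$ updates satisfy both conditions in Lemma~\ref{lemCount}.c), a
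contradiction.
\end{proof}

If $F$ also satisfies \eqref{coco}, then every update has
$(\|w\|_H^*)^2\le2\omega^2/\kappa$ and is counted by Lemma~\ref{lemCount}.b) with $J=0$. In
that case, deterministic updates with $K=1$, $T=N$ and $\ell=\ell_*$ already give
$\cO(\ell_*^2N)$ calls. We show next that this is impossible for general monotone operators.

\section{Lower complexity bounds}\label{secLower}
Throughout this section $X=B(0,R)$. For $T\le n$ we identify $\R^T$ with the span of the
first $T$ coordinate vectors, and we extend an operator on $\R^T$ to $\R^n$ by composing it
with the orthogonal projection onto $\R^T$. If $F\in\cM(H_0)$ on $\R^T$ and $L>0$, then the
extension of $LF$ belongs to $\cM(H_1\oplus H_2)$ for all $H_1\succeq LH_0$ and
$H_2\succ0$.

\subsection{Deterministic methods}
The idea is to run a method on a hard affine operator, and afterwards to explain the same
answers by a nonlinear operator that has a much smaller Lipschitz constant outside $k$
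directions. We use two known facts.

\begin{enumerate}[(F1)]
\item For $r\in(1,2]$, the function $\frac12\|\cdot\|_r^2$ is strongly convex with modulus
$r-1$ with respect to $\|\cdot\|_r$ \cite{BCL}.
\item Let $Y\in\R^{k\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, where
$\Sigma_{ii}=1$ for all $i$. With probability at least $1-c'e^{-c''k}$, for absolute
constants $c',c''>0$, all $z\in\R^p$ satisfy
\[
\|Yz\|/\sqrt k\ge\tfrac14\|\Sigma^{1/2}z\|-9\sqrt{(\ln p)/k}\,\|z\|_1 .
\]
This is \cite[Theorem 1]{RWY}, an estimate of the type introduced by Kashin \cite{Kas}.
\end{enumerate}

The function $\Psi$ in the next proof is a dual form of known smooth convex interpolation
formulas (see \cite{ALM}).

\begin{lemma}\label{lemInterp}
There is an absolute constant $c_1>0$ with the following property. Let $T\ge4$,
$1\le k\le T$ and $0<\beta\le c_1k/\ln^2T$. Let $F_0$ be an affine operator on $\R^T$ whose
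linear part $J$ is invertible and satisfies $\ip{Jh}h=\|Jh\|^2$ for all $h$. Then, for any
set of at most $T$ points $x_t$, there exist a matrix $E\succeq0$ and an operator
$F\in\cM(\beta^{-1}I+E)$ such that
\[
\operatorname{rank}E\le k,\qquad\|E\|\le576\,\beta T/k,\qquad
F(x_t)=F_0(x_t)\ \text{ for all }t .
\]
\end{lemma}

\begin{proof}
Let $v_t:=F_0(x_t)$ and $p:=T^2$. Choose a matrix $W\in\R^{T\times p}$ with unit columns that
include a basis of $\R^T$ and, up to sign, the direction of each nonzero difference
$v_s-v_t$. Set $\sigma:=1/\ln p$, and define the norm
\[
\tn h:=\min\{\|z\|_{1+\sigma}:Wz=h\}.
\]
Then $\tn{v_s-v_t}\le\|v_s-v_t\|$. Applying (F1) to minimal representatives shows that
$\frac12\tn\cdot^2$ is strongly convex with modulus $\sigma$ with respect to $\tn\cdot$.

We first find $A\in\R^{k\times T}$ such that
\begin{equation}\label{kashin}
\beta\|h\|^2\le\|Ah\|^2+\sigma\tn h^2\ \text{ for all }h,\qquad\|A\|^2\le288\,\beta T/k .
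\end{equation}
Note that $\|z\|_1\le e\|z\|_{1+\sigma}$, and hence $\|h\|\le e\tn h$. If $k$ is below an
absolute constant, then $A=0$ works for small $c_1$. Otherwise, let $G\in\R^{k\times T}$ be
standard Gaussian. With positive probability, $\|G\|\le3\sqrt T$ and (F2) holds for $Y=GW$.
In that event, for all $h$,
\[
\|h\|^2\le\frac{32}k\|Gh\|^2+\cO\Big(\frac{\ln p}k\Big)\tn h^2 .
\]
So $A=\sqrt{32\beta/k}\,G$ satisfies \eqref{kashin} if $c_1$ is small enough.

Next, define
\[
\Psi(v):=\max_t\Big\{\ip{v_t}v-\tfrac12\|v_t\|^2+\tfrac12\tn{v-v_t}^2\Big\}.
\]
This function is strongly convex with modulus $\sigma$ with respect to $\tn\cdot$. At $v_s$,
the term with index $t$ equals
$\frac12\|v_s\|^2-\frac12\|v_s-v_t\|^2+\frac12\tn{v_s-v_t}^2$. The maximum is therefore
attained at $t=s$, which shows that $v_s\in\partial\Psi(v_s)$.

The assumption on $J$ implies that $\|J\|\le1$ and that $F_0^{-1}(v)=x^0+v+Sv$ for a point
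$x^0$ and a skew-symmetric matrix $S$. The operator $\partial\Psi+S+2A^\top A$ is maximal
monotone and strongly monotone. Hence for each $x$ there is a unique $v=v(x)$ with
\begin{equation}\label{incl}
x-x^0+2A^\top A(F_0(x)-v)\in\partial\Psi(v)+Sv .
\end{equation}
We define
\[
F(x):=v(x)+2J^\top A^\top A\big(F_0(x)-v(x)\big),\qquad E:=2J^\top A^\top AJ .
\]
The bounds on $E$ follow from \eqref{kashin}. For $x=x_t$, the vector $v_t$ solves
\eqref{incl}, so $F(x_t)=F_0(x_t)$.

It remains to show that $F\in\cM(H_0)$, where $H_0:=\beta^{-1}I+E$. Given $x$ and $y$, put
$h:=x-y$, $g:=v(x)-v(y)$, $a:=AJh$ and $a':=Ag$. Then
$F(x)-F(y)=g+2J^\top A^\top(a-a')$. By \eqref{incl} and the strong convexity of $\Psi$,
\begin{equation}\label{key}
\ip gh+2\ip{a'}{a-a'}\ge\sigma\tn g^2 .
\end{equation}
It follows that $\ip{F(x)-F(y)}h\ge\sigma\tn g^2+2\|a-a'\|^2$, so $F$ is monotone. Using
$2\ip{a'}{a-a'}=\|a\|^2-\|a'\|^2-\|a-a'\|^2$ in \eqref{key}, and then \eqref{kashin}, we also
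get
\[
\beta\|g\|^2+\|a-a'\|^2\le\ip gh+\|a\|^2
\le\frac\beta2\|g\|^2+\frac1{2\beta}\|h\|^2+\|a\|^2 .
\]
That is, $\beta\|g\|^2+2\|a-a'\|^2\le\|h\|_{H_0}^2$. By the Cauchy--Schwarz inequality, for
every $u$,
\[
\ip{F(x)-F(y)}u=\ip gu+2\ip{a-a'}{AJu}\le\|h\|_{H_0}\|u\|_{H_0},
\]
which is \eqref{lip} for $H_0$.
\end{proof}

\begin{theorem}\label{thmDetLower}
There is an absolute constant $c>0$ with the following property. Fix a spectrum and an
integer $4\le T\le n$. For every deterministic method making at most $T/2-1$ calls, there
exist a matrix $H$ with this spectrum and an operator $F\in\cM(H)$ on which the output
$\hat x$ satisfies
\[
\gap(\hat x)\ge\frac{c\,\mu_TR^2}{T\ln^2T}.
\]
\end{theorem}

\begin{proof}
We first choose a scale $L$. If $\mu_T<2\lambda_T$, take $L=\lambda_T$. Otherwise let
$K:=\lfloor\mu_T/(2\lambda_T)\rfloor$. Since $\mu_T\le2T\lambda_T$, we have $1\le K\le T$ and
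$\mu_T/4\le K\lambda_T\le\mu_T/2$. By \eqref{defD},
$\sum_{i=K}^T\lambda_i\ge KT\mu_T/2$, so some $k\in\{K,\dots,T\}$ satisfies
\[
k\lambda_k\ge\frac{KT\mu_T}{2(1+\ln T)} .
\]
Take $\beta=c_1K/\ln^2T$ and $L=c_2\mu_T/\ln^2T$. For a small absolute constant $c_2>0$,
\begin{equation}\label{fit}
L/\beta\le\lambda_T/2\quad\text{and}\quad576\,L\beta T/k\le\lambda_k/2 .
\end{equation}

Next we build an affine instance by the usual resisting oracle argument (cf.\
\cite{Nem92,OX}). Let $m:=\lfloor T/2\rfloor$ and $a:=R/\sqrt m$. Given orthonormal vectors
$u_1,\dots,u_m\in\R^T$, let $U$ be the orthogonal map with $Uu_j=u_{j+1}$ for $j<m$,
$Uu_m=-u_1$, and $U=-I$ on their orthogonal complement. Define
\[
F_0(x):=\tfrac12(I-U)x-\tfrac34au_1 .
\]
Since $U$ is orthogonal and does not have the eigenvalue $1$, the linear part of $F_0$
satisfies the hypothesis of Lemma~\ref{lemInterp}.

We may assume that the method makes exactly $m-1$ calls. Run it on the extension of $LF_0$.
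Let $x_1,\dots,x_{m-1}$ be the projections of its queries onto $\R^T$, and let $x_m$ be the
projection of its output. When $x_t$ is produced, choose $u_t$ orthogonal to
$x_1,\dots,x_t$ and $u_1,\dots,u_{t-1}$, which is possible because $2t-1<T$. For $t<m$, the
value $F_0(x_t)$ depends only on $x_t$ and $u_1,\dots,u_t$, so all answers agree with the
final $F_0$. The point $x^\circ:=a(u_1+\dots+u_{m-1}+u_m/2)$ lies in $X$ and satisfies
$F_0(x^\circ)=-au_m/4$. Hence
\begin{equation}\label{wit}
\ip{LF_0(x^\circ)}{x_m-x^\circ}=La^2/8\ge LR^2/(4T).
\end{equation}

If $\mu_T<2\lambda_T$, then $LF_0\in\cM(\lambda_TI)$, and \eqref{wit} proves the theorem.
Otherwise, apply Lemma~\ref{lemInterp} to the points $x_1,\dots,x_{m-1},x^\circ$. By
\eqref{fit}, all eigenvalues of $L(\beta^{-1}I+E)$ are at most $\lambda_k$, and all but $k$
of them are at most $\lambda_T$. This matrix is thus dominated by a matrix with the same
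eigenvectors and the eigenvalues $\lambda_1,\dots,\lambda_T$. So the extension of $LF$ lies
in $\cM(H)$ for some $H$ with the prescribed spectrum. The method, being deterministic, makes
the same calls and returns the same point on this operator. Since
$F(x^\circ)=F_0(x^\circ)$, the gap is again bounded below by \eqref{wit}.
\end{proof}

\subsection{Randomized methods}
The hard instance must now fit into the leading eigenspace of $H$, whose dimension is
comparable to the number of calls. We therefore use a random matrix, following the approach
of Braverman et al.\ \cite{BHSW} to linear regression. Let $S_d$ denote a $d\times d$
skew-symmetric matrix with independent $\mathcal N(0,1)$ entries above the diagonal. Its law
is invariant under orthogonal conjugation, and for odd $d$ its kernel is almost surely a
line. We write $e_1$ for the first coordinate vector.

\begin{lemma}\label{lemSkew}
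There is an absolute constant $c_3>0$ such that the following statements hold for all
sufficiently large even $d$.
\begin{enumerate}[a)]
\item With probability at least $0.9$, all singular values of $S_d/(4\sqrt d)$ lie in
$[c_3/d,1]$.
\item Any randomized procedure that computes at most $c_3d$ adaptively chosen products
$S_dv$ finds a vector $y$ with $\|S_dy-e_1\|<1/d$ with probability at most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in a) follows by writing $S_d=(G-G^\top)/\sqrt2$ for a standard Gaussian
matrix $G$. For the lower bound, let $y=S_d^{-1}e_1$. Then $y_1=\ip y{S_dy}=0$, and the
remaining part of $y$ lies in the kernel of the lower right block of order $d-1$. This block
is independent of the first row, so the first equation shows that $1/\|y\|$ is distributed as
$|\mathcal N(0,1)|$. By invariance, the same is true for $1/\|S_d^{-1}\theta\|$, where
$\theta$ is an independent uniform unit vector. With probability at least $0.98$ we have
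$\|S_d^{-1}\theta\|\ge\Omega(d^{-1/2})\|S_d^{-1}\|$, and a) follows.

For b), at the cost of one more product, we may assume that the queries $v_1,\dots,v_q$ are
orthonormal and that $y=\sum_t\gamma_tv_t$. Here $q\le c_3d+1\le d/4$. Write $g_t$ for the
answers, and let $W_t$ be the span of $e_1$, $v_1,\dots,v_t$ and $g_1,\dots,g_{t-1}$. Given
the past, the compression of $S_d$ to $\{v_1,\dots,v_{t-1}\}^\perp$ is again a standard
Gaussian skew-symmetric matrix. Hence $g_t$ is the sum of $-\sum_{s<t}\ip{g_s}{v_t}v_s$ and a
standard Gaussian vector in $\{v_1,\dots,v_t\}^\perp$. Its component in $W_t^\perp$ has a
uniform direction and an independent length with law $\chi_j$, where $j=d-\dim W_t\ge d/2$.

Consider a second experiment, in which these lengths have law $\chi_{j+1}$ and nothing else
is changed. The Kullback--Leibler divergence between $\chi_j$ and $\chi_{j+1}$ is $\cO(1/j)$.
By the chain rule and Pinsker's inequality, the two experiments are at total variation
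distance $\cO(\sqrt{q/d})$, which is at most $1/4$ for small $c_3$ and large $d$.

The second experiment can be generated from $S_{d+1}$ as follows. Maintain a linear isometry
$\iota$ from the span of all vectors seen so far into $\R^{d+1}$, starting with
$\iota e_1=e_1$. At step $t$, extend $\iota$ to $W_t$ using only the past, and compute
$S_{d+1}\iota v_t$. Pull back its component in $\iota W_t$, and add a vector in a uniformly
random direction of $W_t^\perp$ whose length is that of the remaining component. Call the
result $g_t$, and extend $\iota$ so that $\iota g_t=S_{d+1}\iota v_t$. By the description
above, applied in dimension $d+1$, the answers have the required law.

If $\nu$ is a unit vector in the kernel of $S_{d+1}$, then in this experiment
\[
\Big\|\sum_t\gamma_tg_t-e_1\Big\|=\|S_{d+1}\iota y-e_1\|\ge|\ip\nu{e_1}| .
\]
The line spanned by $\nu$ is uniformly distributed, so the right-hand side is below $1/d$
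with probability $\cO(d^{-1/2})\le1/4$. This proves b).
\end{proof}

\begin{theorem}\label{thmRanLower}
There is an absolute constant $c>0$ such that the following holds for every $H\succ0$ and
every sufficiently large even $d\le n$. If $\eps\le c\lambda_dR^2/d$, and a randomized method
making at most $q$ calls finds an $\eps$-solution with probability at least $1/2$ for each
affine $F\in\cM(H)$, then $q\ge cd/\ln d$.
\end{theorem}

\begin{proof}
We may assume that $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let
$A:=S_d/(4\sqrt d)$ and $\sigma:=c_3/d$, and condition on the event in
Lemma~\ref{lemSkew}.a). For $g\in\R^d$ with $\|g\|=\sigma R/2$, the extension of
$x\mapsto\lambda_d(Ax-g)$ belongs to $\cM(H)$, and $x^*:=A^{-1}g$ has norm at most $R/2$. By
skew symmetry, $\ip{Au-g}{y-u}=\ip{Ay-g}{x^*-u}$ for all $u,y\in\R^d$. Maximizing over
$\|u-x^*\|\le R/2$, we see that the projection $y$ of an $\eps$-solution onto $\R^d$
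satisfies
\[
\|Ay-g\|\le\frac{2\eps}{\lambda_dR}\le\frac{\|g\|}2,
\]
provided that $c\le c_3/8$.

We now solve $S_dy=e_1$ by iterative refinement. In each round, we rescale the current
residual to norm $\sigma R/2$ and run the method with this vector as $g$. We check the result
with one more product and keep the correction if it halves the residual. Each round succeeds
with conditional probability at least $1/2$. After $\cO(\ln d)$ rounds, the residual is
therefore below $1/d$ with probability at least $0.9$, or at least $0.81$ without the
conditioning. By Lemma~\ref{lemSkew}.b), this requires $(q+1)\,\cO(\ln d)>c_3d$.
\end{proof}

\subsection{The complexity for a given spectrum}
We can now combine the upper and lower bounds.

\begin{theorem}\label{thmMain}
Let $X=B(0,R)$. The bounds \eqref{main} hold for all $n\ge1$, all $R,\eps>0$, and all
$\lambda_1\ge\dots\ge\lambda_n>0$. The lower bound on $\Cran$ holds even if $H$ is known.
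Moreover, $N\le D\le2N^2$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thmDSL}, and from Proposition~\ref{propRSL} with
Markov's inequality. For the lower bounds we may assume that $N$, respectively $D$, exceeds
a large absolute constant. Note that $N,D\le n+1$.

For $d<N$ we have $\lambda_dR^2>(N-1)\eps$. Thus Theorem~\ref{thmRanLower} applies to an even
integer $d$ that is a small constant fraction of $N$.

If $K\le T\le T'$, then $(KT')^{-1}\sum_{i=T+1}^{T'}\lambda_i\le\lambda_T\le\mu_T$, which
implies $\mu_{T'}\le2\mu_T$. Hence $\mu_TR^2>(D-1)\eps/2$ for all $T<D$. Take
$T=\lfloor c'D/\ln^2(2D)\rfloor$ with a small absolute constant $c'>0$. The gap in
Theorem~\ref{thmDetLower} then exceeds $\eps$, so $\Cdet>T/2-1$.

Finally, $\mu_T\ge\lambda_T$ gives $N\le D$. For $T=2N^2$, the choice $K=N$ gives
$\mu_T\le2N\lambda_N\le T\eps/R^2$, so $D\le2N^2$.
\end{proof}

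\begin{corollary}\label{corOut}
Let $\lambda_1=\dots=\lambda_k=M$ and $\lambda_{k+1}=\dots=\lambda_n=L$, where $k\ge1$,
$\Gamma:=LR^2/\eps\ge1$, $n\ge k\Gamma$ and $M\ge k^2\Gamma L$. Then
\[
\Cran=\cO\big(\ell_*^2(k+\Gamma)\big),\qquad
\Omega\Big(\frac{k\Gamma}{\ln^2(2k\Gamma)}\Big)-1\le\Cdet\le\cO(\ell_*^3k\Gamma).
\]
In particular, for $\Gamma=k$, $n=k^2$, $M=k^3L$ and large $k$,
\[
\Cran=\cO(k\ln^2k)\qquad\text{and}\qquad\Cdet=\Omega(k^2/\ln^2k).
\]
\end{corollary}

\begin{proof}
Clearly $N\le k+\lceil\Gamma\rceil$, and the choice $K=k+1$ gives
$D\le\lceil(k+2)\Gamma\rceil$. Now let $T<k\Gamma/2$. If $K\ge k/2$ or $T\le k$, then
$K\lambda_T\ge kL/2$. Otherwise $(KT)^{-1}\sum_{i=K}^T\lambda_i\ge M/T\ge2kL$. Thus
$\mu_T\ge kL/2>T\eps/R^2$, and so $D\ge k\Gamma/2$. Now apply Theorem~\ref{thmMain}.
\end{proof}

For a second example, let $\lambda_i=Li^{-a}$ with $n\ge2\Gamma+1$, where again
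$\Gamma=LR^2/\eps\ge1$. In this paragraph, constants may depend on $a$. We have
$N\asymp\Gamma^{1/(1+a)}$. If $0\le a<1$, the choice $K=1$ shows that
$\mu_T\asymp\lambda_T$ for $T\le n$, and hence $D\asymp N$. If $a>1$, the minimum in
\eqref{defD} is attained up to a constant factor at $K\asymp T^{(a-1)/(a+1)}$, which gives
\[
D\asymp\Gamma^{(1+a)/(a^2+a+2)} .
\]
For $a=2$, the randomized and deterministic exponents are $1/3$ and $3/8$.

\section{Concluding remarks}\label{secEnd}
We have determined, up to polylogarithmic factors and for every spectrum, the oracle
complexity of monotone VIs on a Euclidean ball when the operator is globally Lipschitz in an
unknown Euclidean metric. Up to these factors, a level method can be uniformly optimal with
respect to the entire metric, but only if it uses randomization.

Several questions remain open. The operators in Lemma~\ref{lemInterp} need not come from a
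saddle function with a prescribed splitting of the variables, and we do not know the
deterministic complexity of that subclass. We also do not know whether the upper bounds can
be attained with calls restricted to $X$, or without the dependence on $\ln n$. Finally,
Procedure~\ref{procLevel} requires the mean of a log-concave density in each iteration. An
inexpensive replacement for this step, comparable to the subproblem in \cite{CLOZ}, would be
needed for practical use.

\end{document}
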